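\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\w}{\mathbf{w}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step (#1):}}

\title{\bf Change-point analysis: how much can the Hankel and Laplace transforms gain over the characteristic function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luki\'c and Milo\v sevi\'c proposed Hankel and Laplace transform change-point tests for non-negative data, which outperformed two characteristic function tests in simulations. We determine how large this advantage can be. The observations are independent, and the tuning parameters and the relative position of the single change are fixed. The pre-change density is fixed, square integrable and bounded below by a multiple of a gamma density. The post-change law is arbitrary.

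Consider the changes for which the characteristic function test with weight $e^{-b|y|}$ needs at least $n$ observations. Over these changes, the smallest sample size needed by the Hankel test with parameter $a$ has exact order $n(\log n)^{-4b/(\pi a)}\sqrt{\log\log n}$. For the Laplace test the exact order is $n^{\theta}\sqrt{\log n}$, where $\theta=\frac2\pi\arccos e^{-\pi a/(2b)}$. For the Gaussian weight we find the exact order for the Hankel test and the leading term of the logarithm for the Laplace test. If the pre-change law also has an exponential moment, we find the order of the logarithm of the largest possible loss. The loss is superpolynomial in all four comparisons.
\end{abstract}

Change-point tests are used to decide whether an economic, financial or environmental record has kept the same distribution over time. The form of a possible change is seldom known in advance. When choosing between nonparametric tests, it is therefore useful to know how their sample size requirements compare over all alternatives.

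One family of such tests splits the sample at every position and compares integral transforms of the two parts. Hu\v skov\'a and Meintanis \cite{HM} used the characteristic function. For non-negative data, Luki\'c and Milo\v sevi\'c \cite{LM} used the Laplace transform and the modified Hankel transform of \cite{BK}. In simulations with shifted and rescaled gamma samples, their tests were generally more powerful than those of \cite{HM}. This raises the question of how far the improvement can go.

Extreme values of relative efficiency have been studied since Hodges and Lehmann \cite{HL}. For transform-based tests, efficiencies are usually computed along selected parametric alternatives (see, e.g., \cite{MMO}). A bounded ratio between two kernel distances corresponds to an inclusion of reproducing kernel Hilbert spaces, and many such inclusions are decided in \cite{ZZ}. The ratios considered here are unbounded, and the problem is to find their growth. The closest result we know is due to Teh and Polyanskiy \cite{TP}, who compared Poisson and Gaussian mixtures with compactly supported mixing laws by treating the Laplace transform as an analytic function. We adopt that viewpoint. Sharp power laws for related problems of analytic continuation can be found in \cite{BG,Tr}.

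In this paper, we fix the pre-change law and bound the sample size of each test of \cite{LM} from below in terms of the sample size of each test of \cite{HM}. The bounds hold for every post-change law. Under condition (A) below, which covers both gamma models of \cite{LM}, we construct matching alternatives. Three of the four comparisons are settled up to a constant factor, and the fourth on the logarithmic scale. Under an exponential moment condition we also treat the reverse comparisons. As a by-product, the constant $3$ in \cite[Theorem 2]{TP} is lowered to $4/\pi+o(1)$, which is optimal for mixing laws with a bounded exponential moment.

Section \ref{sec:stat} recalls the tests and relates their sample sizes to distances between distributions. Section \ref{sec:power} contains the main results, and Section \ref{sec:ex} gives examples. Numerical values of the exponents are in Appendix \ref{appA}, and all proofs are in Appendix \ref{appB}.

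\section{Test statistics}\label{sec:stat}

Fix $a,b>0$. For a finite signed measure $\mu$ on $[0,\infty)$, write $f(z)=\int e^{-zx}\de\mu(x)$, $\Re z\ge0$, and define
\begin{gather*}
D_\J(\mu)=\int_0^\infty\Big(\int J_0(2\sqrt{tx})\de\mu(x)\Big)^2e^{-at}\de t,\qquad
D_\Lp(\mu)=\int_0^\infty f(t)^2e^{-at}\de t,\\
D_{T^{(p)}}(\mu)=D_p(\mu)=\int_{-\infty}^\infty|f(iy)|^2e^{-b|y|^p}\de y,\qquad p=1,2,
\end{gather*}
where $J_0$ is the Bessel function of order zero. Each $D_S(\mu)$ equals $\iint q_S\de\mu\de\mu$, with the respective kernels \cite{HM,LM}
\[
\frac1aI_0\Big(\frac{2\sqrt{xy}}a\Big)e^{-(x+y)/a},\qquad \frac1{x+y+a},\qquad \frac{2b}{b^2+(x-y)^2},\qquad \sqrt{\frac\pi b}\,e^{-(x-y)^2/(4b)}.
\]
Let $\widehat F_k$ and $\widehat F_k^0$ be the empirical distributions of $X_1,\dots,X_k$ and $X_{k+1},\dots,X_n$. For a fixed $\gamma\in(0,1]$, the four statistics compared in \cite{LM} are, up to constant factors,
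\[
S_n=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^\gamma\frac{k(n-k)}n\,D_S(\widehat F_k-\widehat F_k^0),\qquad S\in\{\J,\Lp,T^{(1)},T^{(2)}\}.
\]
As in \cite{LM}, the statistic is recomputed on $B$ independent uniform permutations of the sample, giving $S_n^{*1},\dots,S_n^{*B}$. The test rejects if $(1+\#\{j:S_n^{*j}\ge S_n\})/(B+1)<\alpha$.

\begin{rem}
Put $d_k=\int e^{-x/a}(x/a)^k/k!\,\de\mu(x)$ and $z(u)=(1+e^{iu})/a$. Then $f(z)=\sum_kd_k(1-az)^k$ for $|1-az|\le1$. The power series of $I_0$ and Parseval's identity give
\begin{equation}\label{circle}
D_\J(\mu)=\frac1a\sum_{k\ge0}d_k^2=\frac1{2\pi a}\int_{-\pi}^\pi|f(z(u))|^2\de u .
\end{equation}
Thus the Hankel, Laplace and characteristic function tests measure the same analytic function on a circle, on the positive axis and on the imaginary axis, respectively.
\end{rem}

Fix $\tau\in(0,1)$, a pre-change law $F$, and $B,\alpha,\beta$ with $1/(B+1)<\alpha<\beta<1$. The observations are independent. The first $\lfloor\tau n\rfloor$ have law $F$, and the others have a law $G\ne F$ on $[0,\infty)$. Let $N_S(G)$ be the least $N\ge2$ such that the test $S$ has power at least $\beta$ for all $n\ge N$.

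Throughout, $c$ and $C$ denote positive constants that may depend on $F$ and on the fixed parameters, but not on $G$ or $n$. The same applies to the constants implied by $\asymp$ and $O(\cdot)$.

\begin{theorem}\label{th:size}
If $F$ is not a point mass, then for each of the four tests and every $G\neq F$,
\[
\frac c{D_S(G-F)}\le N_S(G)\le\frac C{D_S(G-F)} .
\]
\end{theorem}

The upper bound is of a kind familiar for kernel tests \cite{Gr}. We need both bounds, uniformly in $G$, to turn inequalities between distances into statements about the permutation tests.

\section{Power study}\label{sec:power}

For two tests $S$ and $S'$, define
\[
M_{S,S'}(n)=\min\{N_S(G):\ G\ne F,\ N_{S'}(G)\ge n\}.
\]
This is the smallest sample with which $S$ detects some change for which $S'$ needs at least $n$ observations. We use the following condition.

\medskip
\noindent(A) \emph{$F$ has a square integrable density $\varphi$, and $\varphi(x)\ge c_0x^re^{-\lambda x}$ for all $x>0$, for some $c_0,\lambda>0$ and some integer $r\ge0$.}
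\medskip

The first result shows that the Hankel test cannot save a power of the sample size.

\begin{theorem}\label{th:hankel}
Under (A), as $n\to\infty$,
\begin{align}
M_{\J,T^{(1)}}(n)&\asymp\frac{n\sqrt{\log\log n}}{(\log n)^{4b/(\pi a)}},\label{J1}\\
M_{\J,T^{(2)}}(n)&\asymp n(\log n)^{1/4}\exp\Big(-\frac8{\pi a}\sqrt{b\log n}\Big).\label{J2}
\end{align}
\end{theorem}

The Laplace test can save much more.

\begin{theorem}\label{th:laplace}
Under (A), as $n\to\infty$,
\begin{align}
M_{\Lp,T^{(1)}}(n)&\asymp n^\theta\sqrt{\log n},\qquad\theta=\frac2\pi\arccos e^{-\pi a/(2b)},\label{L1}\\
\log M_{\Lp,T^{(2)}}(n)&=4\Big(\frac a{3\pi\sqrt b}\Big)^{1/2}(\log n)^{3/4}+O\big((\log n)^{1/4}\big).\label{L2}
\end{align}
\end{theorem}

The next theorem exchanges the roles of the tests.

\begin{theorem}\label{th:loss}
Assume (A), and assume that $\int e^{\delta x}\de F(x)<\infty$ for some $\delta>0$. Then for $p=1,2$, as $n\to\infty$,
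\[
\log M_{T^{(p)},\Lp}(n)\asymp(\log n)^{p/(p+1)},\qquad
\log M_{T^{(p)},\J}(n)\asymp(\log n)^{p/(p+2)} .
\]
\end{theorem}

For instance, there are changes that $T^{(1)}$ detects with $n$ observations while $\J$ needs at least $\exp(c\log^3n)$. There are also changes that $T^{(1)}$ detects with $n$ observations while $\Lp$ needs at least $\exp(c\log^2n)$. The powers $3$ and $2$ cannot be increased.

\begin{rem}
All upper bounds on $M$ are obtained from alternatives with densities between $\varphi/2$ and $3\varphi/2$. The lower bounds on $M$ do not use the minorant in (A). They therefore also hold for the uniform model of \cite{LM}, for which we do not claim that they are sharp.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Gamma models}

Every gamma law with shape greater than $1/2$ satisfies the assumptions of Theorems \ref{th:size}--\ref{th:loss}. This includes the models G1 and G2 of \cite{LM}. Take the recommended value $a=1$, and $b=1$. Relative to $T^{(1)}$, and ignoring factors of smaller order, the Hankel test can at best reduce $n$ observations to $n/(\log n)^{4/\pi}$. The Laplace test can at best reduce them to $n^{0.8666\ldots}$. Table \ref{tab} covers the range of $a/b$ used in the simulations of \cite{LM}.

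The change attaining \eqref{L1} is explicit. Put $m=(\log n)/\pi$ and
\begin{equation}\label{hm}
h_m(x)=\frac{2\pi}b\,\xi^{2r+2}e^{-\xi^2}\coth(\xi)\cos(m\xi),\qquad\xi=\operatorname{arcosh}e^{\pi x/b}.
\end{equation}
The post-change density is $\varphi+\varepsilon(h_m-\varphi\int h_m)$, with a small fixed $\varepsilon>0$.

\subsection{Poisson and Gaussian mixtures}

Fix $\sigma,\rho>0$. A non-negative random variable $X$ defines a Gaussian mixture $N(X,\sigma^2)$ and a Poisson mixture $\mathrm{Poi}(\rho X)$. For a class $\mathcal P$ of laws of $X$, consider the pairs in $\mathcal P$ whose Gaussian mixtures are within total variation distance $\epsilon$. Let $\Omega(\epsilon)$ be the supremum of the total variation distance between their Poisson mixtures. For laws on a fixed bounded interval, \cite[Theorem 2]{TP} states that
\[
\Omega(\epsilon)\le C\epsilon\exp\big(3\rho\sigma\sqrt{2\log(1/\epsilon)}\big).
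\]

\begin{corollary}\label{cor}
Let $\delta>0$ and $K>1$, and let $\mathcal P$ consist of all laws on $[0,\infty)$ with $Ee^{\delta X}\le K$. Then, as $\epsilon\to0$,
\[
\Omega(\epsilon)=\epsilon\exp\Big(\frac4\pi\rho\sigma\sqrt{2\log(1/\epsilon)}+O\big(\log\log(1/\epsilon)\big)\Big).
\]
\end{corollary}

The upper bound applies in particular to laws on a bounded interval. The matching lower bound uses laws with unbounded support.

\section{Conclusion}

Under (A), we have found how far the advantage reported in \cite{LM} can extend. The Hankel and Laplace tests behave similarly in those simulations, but their best cases are very different. Against $T^{(1)}$, the first gains at most a power of $\log n$, while the second can gain a power of $n$. For gamma data with shape greater than $1/2$, each of them can also lose more than any power of $n$ to either benchmark.

These statements are asymptotic, and they do not rank the tests at a given sample size. It remains open to determine $M_{\Lp,T^{(2)}}$ up to a constant factor, to find the leading constants in Theorem \ref{th:loss}, and to obtain sharp results for pre-change laws with bounded support.

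\appendix
\section{Appendix A}\label{appA}

\begin{table}[h]
\centering
\caption{Exponents of the largest gain over $T^{(1)}$.}\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
$a/b$ & $1/8$ & $1/4$ & $1/2$ & $1$ & $2$\\\midrule
Hankel test: $4b/(\pi a)$ in \eqref{J1} & 10.19 & 5.09 & 2.55 & 1.27 & 0.64\\
Laplace test: $\theta$ in \eqref{L1} & 0.386 & 0.528 & 0.699 & 0.867 & 0.972\\\bottomrule
\end{tabular}
\end{table}

\section{Appendix B}\label{appB}

\begin{proof}[Proof of Theorem \ref{th:size}]
The kernel $q=q_S$ is bounded, continuous and positive semidefinite. Hence $q(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a bounded continuous map $\Phi$ into a real separable Hilbert space $H$. By uniqueness of Laplace and Fourier transforms and by \eqref{circle}, $D_S(\mu)=0$ only for $\mu=0$. Moreover, $q(x,y)\to0$ as $y\to\infty$. For $\J$ this follows from $I_0(s)\le e^s$.

For $\w\in H^n$ put $R_k=\sum_{i\le k}(w_i-\bar w)$ and $u_k=k/n$, and define the seminorm
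\[
|\w|_n=n^{-1/2}\max_{1\le k<n}(u_k(1-u_k))^{(\gamma-1)/2}\|R_k\|.
\]
Then $S_n=|\w|_n^2$ for $w_i=\Phi(X_i)$. Let $|\w|_{n,s}$ denote the same maximum restricted to $\min(u_k,1-u_k)\le s$, so that $|\w|_{n,1/2}=|\w|_n$.

Step (I) is a maximal inequality, Step (II) proves the upper bound, and Steps (III) and (IV) prove the lower bound.

\step{I} Suppose that either the $w_i$ are independent and centered with $E\|w_i\|^2\le\sigma^2$, or $\w$ is a uniform rearrangement of fixed vectors with $n^{-1}\sum\|w_i\|^2\le\sigma^2$. We claim that
\begin{equation}\label{max}
E|\w|_{n,s}^2\le C\sigma^2s^\gamma,\qquad0<s\le1/2 .
\end{equation}
In both cases Doob's inequality gives $E\max_{k\le l}\|R_k\|^2\le16l\sigma^2$ for $l\le n/2$. In the first case it is applied to the partial sums. In the second it is applied to the martingale $R_k/(n-k)$ of \cite{Se}, using $E\|R_l\|^2\le l\sigma^2$. The block $2^{-j-1}s<u_k\le2^{-j}s$ therefore contributes at most $C\sigma^2(2^{-j}s)^\gamma$. Summing over $j\ge0$, and reversing the sequence for the other endpoint, proves \eqref{max}.

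\step{II} Let $w_i=\Phi(X_i)$ and $D=D_S(G-F)$. We have $\|ER_k\|\le nu_k(1-u_k)\sqrt D$, with equality at $k=\lfloor\tau n\rfloor$. Hence, for $n\ge2/\tau$,
\begin{equation}\label{drift}
c\sqrt{nD}\le|E\w|_n\le\sqrt{nD}.
\end{equation}
By \eqref{max} and Markov's inequality, there is a constant $C'$ such that, with probability at least $\beta$, $|\w-E\w|_n$ and the seminorms of all $B$ permuted samples are at most $C'$. On this event the test rejects as soon as $c\sqrt{nD}>2C'$. Since $D$ is bounded, $N_S(G)\le C/D$.

\step{III} We show that near ties are unlikely under the null hypothesis. Let $w_i'=\Phi(X_i')$, where the $X_i'$ are independent with law $F$, and let $\w'_\Pi$ be the rearrangement by an independent uniform permutation $\Pi$. By Donsker's theorem for square integrable $H$-valued variables \cite{Ku}, each of the processes $n^{-1/2}R_{\lfloor nu\rfloor}(\w')$ and $n^{-1/2}R_{\lfloor nv\rfloor}(\w'_\Pi)$ converges weakly to a Brownian bridge $\mathbb B$ with the covariance operator $\Sigma$ of $w_1'$. Since $F$ is not a point mass, $\Sigma\ne0$. Given $\Pi$, the cross-covariance of the two processes is
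\[
\Big(\frac1n\#\{i\le nv:\Pi(i)\le nu\}-\frac{\lfloor nu\rfloor\lfloor nv\rfloor}{n^2}\Big)\Sigma .
\]
The count is hypergeometric, so the scalar factor has mean zero and variance $O(1/n)$. Lindeberg's theorem, applied conditionally on $\Pi$, shows that the two processes converge jointly to independent bridges.

By \eqref{max}, the pair $(|\w'|_n,|\w'_\Pi|_n)$ then converges to two independent copies of
\[
\sup_{0<u<1}(u(1-u))^{(\gamma-1)/2}\|\mathbb B(u)\|.
\]
This is the norm of a non-zero centered Gaussian element of the separable Banach space $C([0,1],H)$. Such a norm has no atoms \cite{Ts}. Therefore
\begin{equation}\label{ties}
\lim_{s\downarrow0}\limsup_{n\to\infty}P\big(\big||\w'|_n-|\w'_\Pi|_n\big|\le s\big)=0 .
\end{equation}

\step{IV} Suppose that $N_S(G_j)D^{(j)}\to0$ for some sequence $G_j$, where $D^{(j)}=D_S(G_j-F)$. Then $D^{(j)}\to0$, and we can choose $n=n_j\ge N_S(G_j)$ with $n_j\to\infty$ and $n_jD^{(j)}\to0$. Every vague limit point $G_\infty$ of $(G_j)$ satisfies $\int q(x,y)\de(G_\infty-F)(y)=0$ for all $x$, so $G_\infty=F$. Thus $G_j\to F$ weakly.

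Generate the sample $(X_i)$ with post-change law $G_j$ and the null sample $(X_i')$ from the same uniform variables by quantile transforms. Then $\max_iE\|w_i-w_i'\|^2\to0$. By \eqref{max} and \eqref{drift}, $|\w-\w'|_n\to0$ in probability. By \eqref{max}, the same holds after each of the $B$ permutations. In view of \eqref{ties}, the decisions on the two samples agree with probability tending to one. By exchangeability, the null sample is rejected with probability at most $\alpha<\beta$. This contradicts $n_j\ge N_S(G_j)$.
\end{proof}

We now reduce the remaining theorems to an extremal problem. Put
\[
\Delta_{S,S'}(\epsilon)=\sup\{D_S(G-F):D_{S'}(G-F)\le\epsilon\}.
\]
Replacing $G$ by $F+K^{-1/2}(G-F)$ shows that $\Delta_{S,S'}(K\epsilon)\le K\Delta_{S,S'}(\epsilon)$ for $K\ge1$. Hence constant factors in $\epsilon$ do not affect the order of $\Delta_{S,S'}$, and Theorem \ref{th:size} gives
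\begin{equation}\label{reduce}
M_{S,S'}(n)\asymp1/\Delta_{S,S'}(1/n).
\end{equation}
From now on $\mu=G-F$, so $|f|\le2$ on the closure of $\Cp=\{\Re z>0\}$. The parameters $\ell$ and $m$ are large, and constants do not depend on them.

We need three lemmas. The first is classical, and the second concerns an outer function in the usual sense \cite{Ko}. For $g$ in the Hardy space $H^2(\Cp)$, write $\|g\|^2=\int|g(iy)|^2\de y$.

\begin{lemma}\label{hardy}
For $g\in H^2(\Cp)$,
\[
|g(z)|^2\le\frac{\|g\|^2}{4\pi\Re z},\qquad\int_0^\infty|g(t)|^2\de t\le\frac{\|g\|^2}2,\qquad\int_{-\pi}^\pi|g(z(u))|^2\de u\le a\|g\|^2 .
\]
\end{lemma}

\begin{proof}
By the Paley--Wiener theorem, $g$ is the Laplace transform of a function $h$ on $(0,\infty)$ with $2\pi\int|h|^2=\|g\|^2$. The first bound follows from the Cauchy--Schwarz inequality. The second is Hilbert's inequality $\iint|h(x)h(y)|(x+y)^{-1}\de x\de y\le\pi\int|h|^2$. For the third, let $P_k(x)=e^{-x/a}(x/a)^k/k!$. Since $\int P_k=a$ and $\sum_kP_k=1$, we have $\sum_k|\int P_kh|^2\le a\int|h|^2$. Parseval's identity, as in \eqref{circle}, finishes the proof.
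\end{proof}

For $p\in\{1,2\}$ put $v(y)=\min(b|y|^p,\ell)$, $Y=(\ell/b)^{1/p}$ and
\[
\Psi(z)=\frac1\pi\int_{-\infty}^\infty\frac{z\,v(s)}{z^2+s^2}\de s,\qquad W=\Re\Psi,\qquad z\in\Cp .
\]
The function $\Psi$ is analytic, and real on $(0,\infty)$. Its real part is the Poisson integral of $v$, that is, $W(t+iy)=Ev(y+tV)$ with $V$ standard Cauchy. In particular, $0\le W\le\ell$, and $W$ has boundary values $v$. Set
\[
\omega=\omega(\ell)=\frac{2b}\pi\log\ell\quad(p=1),\qquad\omega=\omega(\ell)=\frac4\pi\sqrt{b\ell}\quad(p=2).
\]

\begin{lemma}\label{pot}
On each bounded subset of $\Cp$, $W(z)=\omega\Re z+O(1)$ uniformly. For all $t>0$ and all real $y$, $W(t+iy)\le W(t)+b|y|^p$.
\end{lemma}

\begin{proof}
Let $|z|\le R$. The range $|s|\le2R$ contributes between $0$ and $b(2R)^p$ to $W(z)$. For $|s|>2R$ we have $z/(z^2+s^2)=z/s^2+O(s^{-4})$. Since $v(s)\le b|s|^p$, it follows that
\[
W(z)=\frac2\pi\Re z\int_{2R}^\infty\frac{v(s)}{s^2}\de s+O(1).
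\]
The integral equals $b\log\ell+O(1)$ for $p=1$, and $bY+\ell/Y+O(1)=2\sqrt{b\ell}+O(1)$ for $p=2$. The second claim follows from the symmetry of $V$ and the inequality $\frac12(v(s+y)+v(s-y))\le v(s)+b|y|^p$.
\end{proof}

\begin{lemma}\label{build}
Under (A), there is $\varepsilon>0$ with the following property. If $Q$ is analytic on $\Cp$, real on $(0,\infty)$ and bounded by $1$ in modulus, then
\[
f(z)=\varepsilon z(z+\lambda+1)^{-r-3}Q(z+\lambda)
\]
is the Laplace transform of $G-F$ for a law $G$ with density between $\varphi/2$ and $3\varphi/2$.
\end{lemma}

\begin{proof}
For $\Re z>-\lambda$ we have $|f(z)|\le C\varepsilon|z+\lambda+1|^{-r-2}$. Hence $h(x)=\frac1{2\pi}\int e^{(s+iy)x}f(s+iy)\de y$ is real, does not depend on $s>-\lambda$, and satisfies
\[
|h(x)|\le C\varepsilon e^{sx}(s+\lambda+1)^{-r-1}.
\]
Letting $s\to\infty$ gives $h(x)=0$ for $x\le0$. Taking $s=-\lambda+1/x$ gives $|h(x)|\le C\varepsilon x^re^{-\lambda x}\le\varphi(x)/2$ for $x>0$ and small $\varepsilon$. By Fourier inversion, $f$ is the Laplace transform of $h$, and $\int h=f(0)=0$. Let $G$ have density $\varphi+h$.
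\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hankel}]
By \eqref{reduce}, it suffices to show that $\Delta_{\J,T^{(p)}}(e^{-\ell})\asymp e^{-\ell+2\omega/a}/\sqrt\omega$ and to put $\ell=\log n$.

\step{I} Suppose that $D_p(\mu)\le e^{-\ell}$, and let
\begin{equation}\label{g}
g(z)=\frac{f(z)e^{-\Psi(z)/2}}{1+z}.
\end{equation}
Since $|g(z)|\le2/|1+z|$, we have $g\in H^2(\Cp)$. From $e^{-v(y)}\le e^{-b|y|^p}+e^{-\ell}$ we get $\|g\|^2\le(1+4\pi)e^{-\ell}$. By \eqref{circle} and Lemma \ref{pot},
\[
D_\J(\mu)\le C\int_{-\pi}^\pi|g(z(u))|^2e^{\omega(1+\cos u)/a}\de u .
\]
For $|u|\le\pi/2$, the first bound of Lemma \ref{hardy} gives $|g(z(u))|^2\le Ce^{-\ell}$. As $\cos u\le1-cu^2$ there, this arc contributes at most $Ce^{-\ell+2\omega/a}/\sqrt\omega$. By the third bound, the other arc contributes at most $Ce^{-\ell+\omega/a}$. Thus
\begin{equation}\label{Jup}
D_p(\mu)\le e^{-\ell}\quad\Longrightarrow\quad D_\J(\mu)\le Ce^{-\ell+2\omega/a}/\sqrt\omega .
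\end{equation}
This holds for the difference of any two laws on $[0,\infty)$, with $C$ depending only on $a$ and $b$.

\step{II} Apply Lemma \ref{build} with $Q=e^{(\Psi-\ell)/2}$. Then
\begin{equation}\label{ex}
|f(z)|^2=\varepsilon^2|z|^2|z+\lambda+1|^{-2r-6}e^{W(z+\lambda)-\ell}.
\end{equation}
Put $\ell'=\ell-\lambda\omega(\ell)$. By Lemma \ref{pot}, $W(\lambda+iy)-b|y|^p\le\lambda\omega+C$, so $D_p(\mu)\le Ce^{-\ell'}$. For $|u|\le\omega^{-1/2}$, the same lemma gives $W(z(u)+\lambda)=(\lambda+2/a)\omega+O(1)$. Hence $D_\J(\mu)\ge ce^{-\ell'+2\omega/a}/\sqrt\omega$. Finally, $\ell'$ takes all large values, and $\omega(\ell)=\omega(\ell')+O(1)$ for both values of $p$. This is the matching lower bound for $\Delta_{\J,T^{(p)}}(e^{-\ell'})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:laplace}]
Steps (I)--(III) show that $\Delta_{\Lp,T^{(1)}}(e^{-\ell})\asymp e^{-\theta\ell}/\sqrt\ell$, which gives \eqref{L1}. Step (IV) proves \eqref{L2}. Put $\eta=\pi\theta/2$, so that $\cos\eta=e^{-\pi a/(2b)}$.

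\step{I} Let $p=1$, $Y=\ell/b$ and $D_1(\mu)\le e^{-\ell}$. Using only $|f|\le2$ at high frequencies would lose a factor $\ell$. We recover it from the positivity of $G$, by Wiener's argument (see \cite{Sh}).

Let $f_G$ and $f_F$ be the Laplace transforms of $G$ and $F$. We have $\int_{-Y}^Y|f(iy)|^2\de y\le1$ and $\int|f_F(iy)|^2\de y=2\pi\int\varphi^2<\infty$. The Fourier transform $k_Y$ of $(1-|y|/Y)_+$ is non-negative. Therefore, for every $y_0$,
\begin{align*}
\int\Big(1-\frac{|y|}Y\Big)_+|f_G(iy_0+iy)|^2\de y&=\iint e^{-iy_0(x-x')}k_Y(x-x')\de G(x)\de G(x')\\
&\le\iint k_Y(x-x')\de G(x)\de G(x')\le\int_{-Y}^Y|f_G(iy)|^2\de y\le C.
\end{align*}
So $\int_I|f(iy)|^2\de y\le C$ for every interval $I$ of length $Y$. Consequently, the function $g_1(z)=f(z)e^{-\Psi(z)/2}/(1+z/Y)$ in $H^2(\Cp)$ satisfies
\[
\|g_1\|^2\le D_1(\mu)+e^{-\ell}\int\frac{|f(iy)|^2}{1+y^2/Y^2}\de y\le Ce^{-\ell}.
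\]
For $t=Ys$ we have $W(t)-at=\ell\chi(s)$, where
\[
\chi(s)=E\min(s|V|,1)-\frac{as}b=\frac2\pi\arctan s+\frac s\pi\log(1+s^{-2})-\frac{as}b .
\]
Here $\chi'(s)=\pi^{-1}\log(1+s^{-2})-a/b$ and $\chi''<0$. The maximum is attained at $s_0=\cot\eta$, and $\chi(s_0)=1-\theta$. Now
\[
D_\Lp(\mu)=\int_0^\infty|g_1(t)|^2(1+t/Y)^2e^{\ell\chi(t/Y)}\de t .
\]
For $s\in[s_0/2,2s_0]$ we have $|g_1(Ys)|^2\le Ce^{-\ell}/Y$ by Lemma \ref{hardy}, and $\chi(s)\le1-\theta-c(s-s_0)^2$. This range contributes at most $Ce^{-\theta\ell}/\sqrt\ell$. Outside it, $\chi(s)\le1-\theta-c$ and $(1+s)^2e^{\chi(s)}$ is bounded, so $(1+s)^2e^{\ell\chi(s)}\le Ce^{(1-\theta-c)\ell}$. By the second bound of Lemma \ref{hardy}, the remaining contribution is at most $Ce^{-(\theta+c)\ell}$. Hence $D_\Lp(\mu)\le Ce^{-\theta\ell}/\sqrt\ell$.

\step{II} Put $\kappa=b/\pi$, $x(\zeta)=\kappa\log\cosh\zeta$ and $A(\zeta)=\zeta^{2r+2}e^{-\zeta^2}$. On the strip $|\Im\zeta|<\pi/2$ we have $\Re\cosh\zeta>0$, so $x$ is analytic there and $|\Im x|<b/2$.

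Let $\nu$ be the image of the measure $A(\xi)\cos(m\xi)\de\xi$ on $\mathbb R$ under $x$. Its density is the function $h_m$ in \eqref{hm}. Uniformly in $m$, this function is $O(x^{r+1/2})$ at zero and decays faster than any exponential at infinity. Thus $|h_m|\le C\varphi$. Since $x$ and $A$ are even, the Laplace transform of $\nu$ is
\begin{equation}\label{fnu}
f_\nu(z)=\int_{\mathbb R}e^{-zx(\xi)+im\xi}A(\xi)\de\xi .
\end{equation}
For $z=iy$ we have $|e^{-zx(\zeta)}|\le e^{b|y|/2}$ on the strip. By Cauchy's theorem and dominated convergence, the contour can be moved to $\Im\zeta=\pi/2$. On that line $x=\kappa\log|\sinh\xi|+\frac{ib}2\operatorname{sgn}\xi$. Hence
\[
f_\nu(iy)=e^{-\pi m/2}\sum_\pm e^{\pm by/2}\int_0^\infty e^{-iy\kappa\log\sinh\xi}\,e^{\pm im\xi}A\Big(\pm\xi+\frac{i\pi}2\Big)\de\xi .
\]
In the variable $\kappa\log\sinh\xi$, each integral is the Fourier transform of a function with squared $L^2$ norm $\kappa^{-1}\int_0^\infty|A(\pm\xi+i\pi/2)|^2\tanh\xi\de\xi$. This number is finite and does not depend on $m$. By Plancherel's theorem, and by setting $y=0$,
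\begin{equation}\label{small}
D_1(\nu)\le Ce^{-\pi m},\qquad|f_\nu(0)|\le Ce^{-\pi m/2}.
\end{equation}

\step{III} For $z=t>0$, move the contour in \eqref{fnu} to $\Im\zeta=\eta$. This is allowed because $\Re x\ge\kappa\log\cos\eta=-a/2$ between the two lines. With $\Lambda(\xi)=\cosh\xi+i\tan\eta\sinh\xi$, we obtain
\[
f_\nu(t)e^{-at/2}=e^{-m\eta}\int_{\mathbb R}\Lambda(\xi)^{-\kappa t}e^{im\xi}A(\xi+i\eta)\de\xi .
\]
Take $\kappa t=(m+s\sqrt m)\cot\eta$ with $0\le s\le1$, and substitute $\xi=u/\sqrt m$. Near zero,
\[
\log\Lambda(\xi)=i\xi\tan\eta+\frac{\xi^2}{2\cos^2\eta}+O(|\xi|^3).
\]
For all $\xi$ we have $|\Lambda(\xi)|\ge1+\xi^2/2$, so $|\Lambda(\xi)|^{-\kappa t}\le(1+\frac12u^2\cot\eta)^{-1}$ by Bernoulli's inequality. Also, $A$ is bounded on the contour. Dominated convergence gives, as $m\to\infty$,
\[
\sqrt m\,e^{m\eta}f_\nu(t)e^{-at/2}\to A(i\eta)\int_{\mathbb R}e^{-isu-u^2/\sin2\eta}\de u=A(i\eta)\sqrt{\pi\sin2\eta}\;e^{-s^2\sin(2\eta)/4}\ne0 .
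\]
Since $\de t$ is a constant multiple of $\sqrt m\de s$, Fatou's lemma yields $D_\Lp(\nu)\ge ce^{-2m\eta}/\sqrt m$.

Now let $m=\ell/\pi$ and $G=F+\varepsilon(\nu-f_\nu(0)F)$. For a small fixed $\varepsilon$, this is a law with density between $\varphi/2$ and $3\varphi/2$. By \eqref{small} and the triangle inequality for $D_S^{1/2}$,
\[
D_1(\mu)\le Ce^{-\ell},\qquad D_\Lp(\mu)^{1/2}\ge ce^{-\theta\ell/2}\ell^{-1/4}-Ce^{-\ell/2}.
\]
As $\theta<1$, this matches Step (I).

\step{IV} Let $p=2$ and $Y=\sqrt{\ell/b}$. Put $K=4\ell Y/(3\pi)$ and $t_*=\sqrt{K/a}\asymp\ell^{3/4}$. The function
\[
U(t)=\ell-W(t)=E(\ell-bt^2V^2)_+=\frac1\pi\int_{-Y}^Y\frac{t(\ell-bs^2)}{t^2+s^2}\de s
\]
is decreasing and satisfies $K/(t+Y^2/t)\le U(t)\le K/t$. If $D_2(\mu)\le e^{-\ell}$, then Lemma \ref{hardy}, applied to \eqref{g}, gives
\[
D_\Lp(\mu)\le C\sup_{t>0}(1+t)^2e^{-U(t)-at}.
\]
For $t\le t_*/4$ we have $U(t)\ge U(t_*/4)\ge2at_*$, because $Y\le t_*/4$. For $t\ge t_*/4$, the inequality $K/s+as\ge2at_*$ with $s=t+Y^2/t$ gives
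\[
U(t)+at\ge2at_*-aY^2/t\ge2at_*-C\ell^{1/4}.
\]
The factor $(1+t)^2$ is $O(\ell^2)$ for $t\le\ell$, while $(1+t)^2e^{-at}\le e^{-a\ell/2}$ for $t>\ell$. Hence $D_\Lp(\mu)\le\exp(-2at_*+C\ell^{1/4})$.

Conversely, the alternative \eqref{ex} has $D_2(\mu)\le Ce^{-\ell'}$ with $\ell'=\ell-O(\sqrt\ell)$. Integrating \eqref{ex} over $[t_*,t_*+1]$ and using $U(t)\le K/t$ gives $D_\Lp(\mu)\ge\ell^{-C}e^{-2at_*}$. Since
\[
2at_*=4\Big(\frac a{3\pi\sqrt b}\Big)^{1/2}\ell^{3/4},\qquad\ell^{3/4}=(\ell')^{3/4}+O(\ell^{1/4}),
\]
the two bounds and \eqref{reduce} prove \eqref{L2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loss}]
Let $j=1$ for $S=\Lp$ and $j=2$ for $S=\J$. By \eqref{reduce}, we must show that
\[
-\log\Delta_{T^{(p)},S}(e^{-\ell})\asymp\ell^{p/(p+j)}.
\]
We use the two-constants theorem \cite{Ra}. It states that if an analytic function is bounded by $C$ in a domain and by $C\epsilon$ on a part of the boundary, with $\epsilon<1$, then its modulus at $z$ is at most $C\epsilon^{\mathfrak h(z)}$. Here $\mathfrak h(z)$ is the harmonic measure of that part.

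\step{I} We apply Lemma \ref{build} with
\[
Q(z)=e^{-\pi m/2}\cos(m\log z)\quad(S=\Lp),\qquad Q(z)=e^{-m/z}\quad(S=\J).
\]
Functions of the second kind were used for lower bounds in \cite{PSW}. In both cases $|Q|\le1$ on $\Cp$. Also $D_S(\mu)\le Ce^{-cm}$, since $|Q|\le e^{-\pi m/2}$ on $(0,\infty)$ in the first case and $\Re(1/(z(u)+\lambda))\ge c$ in the second.

For large $y$ we have $|Q(\lambda+iy)|\ge\frac14\exp(-m\lambda/y^j)$. For $S=\J$ this is immediate. For $S=\Lp$ it follows from $|\cos\zeta|\ge|\sinh\Im\zeta|$ and $\arg(\lambda+iy)\ge\pi/2-\lambda/y$. Take $m$ to be a large constant multiple of $\ell$, and integrate over $[y_0,y_0+1]$ with $y_0=\ell^{1/(p+j)}$. This gives $D_S(\mu)\le e^{-\ell}$ and $D_p(\mu)\ge\exp(-C\ell^{p/(p+j)})$.

\step{II} For the opposite bound, let $G$ be any law with $D_S(\mu)\le e^{-\ell}$. We claim that $|f|\le Ce^{-c\ell}$ on the disc $\mathcal D=\{|1-az|\le1/2\}$ and, if $S=\Lp$, also on $I=[1/a,\ell/(2a)]$.

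For $S=\J$ this follows from the series for $f$, because $d_k^2\le ae^{-\ell}$ by \eqref{circle}. For $S=\Lp$, note that $|f'(t)|\le a$ for $t\ge1/a$. So for $t\in I$ we have $|f|\ge|f(t)|/2$ on $[t,t+|f(t)|/(2a)]$, and hence
\[
|f(t)|^3\le C\int_0^{(\ell+2)/(2a)}f(s)^2\de s\le Ce^{-\ell/2}.
\]
The two-constants theorem in $\Cp\setminus[1/a,2/a]$ extends the claimed bound from $I$ to $\mathcal D$.

\step{III} We next show that $G$ has an exponential tail up to distance $c\ell$. Cauchy's estimates on $\mathcal D$ give $|d_k|\le C2^ke^{-c\ell}$. Let $Z_G$ be a Poisson variable with random mean $X/a$, where $X\sim G$, and define $Z_F$ in the same way. Then $E(1+a\delta)^{Z_F}=\int e^{\delta x}\de F<\infty$. A Poisson law with integer mean $k$ has median $k$. Hence, for a small constant $c_1>0$ and all integers $0\le k\le c_1\ell$,
\[
\tfrac12G([ak,\infty))\le P(Z_G\ge k)=P(Z_F\ge k)-\sum_{i<k}d_i\le Ce^{-c_1k}.
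\]
Let $f_1$ be the Laplace transform of the restriction of $\mu$ to $[0,a\lfloor c_1\ell\rfloor)$. By the tail bounds for $G$ and $F$, there is a constant $\delta_1>0$ such that
\[
|f_1|\le C\ \text{ on }\{\Re z\ge-\delta_1\},\qquad|f-f_1|\le Ce^{-c\ell}\ \text{ on }\{\Re z\ge0\}.
\]
In particular, $f_1$ also satisfies the bounds of Step (II).

\step{IV} We claim that, for all real $y$,
\begin{equation}\label{decay}
|f(iy)|\le C\exp\big(-c\ell/(1+|y|)^j\big).
\end{equation}
It suffices to prove this for $f_1$ and $y\ge0$. The map $\zeta=(z-1/a)/(z+1/a+2\delta_1)$ sends $\{\Re z>-\delta_1\}$ onto the unit disc and $\mathcal D$ onto a neighborhood of zero. At $z=iy$ we have $\log(1/|\zeta|)\ge c/(1+y^2)$. The two-constants theorem in an annulus gives \eqref{decay} with $j=2$, for both tests.

For $S=\Lp$ we need $j=1$. The range $y\le1/a+\delta_1$ is already covered, and for $y\ge\ell/(4a)$ the claim is trivial. For the remaining $y$, map the quadrant $\{\Re z>-\delta_1,\ \Im z>0\}$ onto the upper half-plane by $(z+\delta_1)^2$. The point $iy$ goes to $\delta_1^2-y^2+2i\delta_1y$, and the image of $I$ contains $[y^2,2y^2]$. The harmonic measure of $I$ at $iy$ is therefore at least
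\[
\frac1\pi\int_{y^2}^{2y^2}\frac{2\delta_1y}{(s+y^2-\delta_1^2)^2+4\delta_1^2y^2}\de s\ge\frac cy .
\]
This proves \eqref{decay}. Splitting the integral defining $D_p$ at $|y|=\ell^{1/(p+j)}$ gives $D_p(\mu)\le C\exp(-c\ell^{p/(p+j)})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $a=1/\rho$, $b=\sigma^2$ and $p=2$, and let $\mu$ be the difference of two laws in $\mathcal P$. The $L^2$ distance between the Gaussian mixtures is $(D_2(\mu)/2\pi)^{1/2}$. By \eqref{circle}, the $L^2$ distance between the Poisson mixtures, with respect to counting measure, is $(aD_\J(\mu))^{1/2}$.

For either kind of mixture, write $e_1$ and $e_2$ for the $L^1$ and $L^2$ distances. The mixtures have uniformly exponential tails. Truncation at $C\log(1/e_2)$ and the Cauchy--Schwarz inequality give $e_1\le Ce_2\log^{1/2}(1/e_2)$ for small $e_2$. Conversely, $e_2\le Ce_1\log^{1/4}(1/e_1)$ for small $e_1$. In the Poisson case this is trivial, and in the Gaussian case it follows by integrating $|f(iy)|^2e^{-by^2}\le\min(e_1^2,4e^{-by^2})$. Thus passing between the two distances changes their logarithms only by terms of iterated logarithmic order.

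The upper bound now follows from \eqref{Jup} with $\ell=2\log(1/\epsilon)+O(\log\log(1/\epsilon))$, since $\omega/a=\frac4\pi\rho\sigma\sqrt\ell$. For the lower bound, choose an exponential law $F$ with $\int e^{\delta x}\de F<K$. Use the alternative \eqref{ex} with $\ell'=2\log(1/\epsilon)+C\log\log(1/\epsilon)$ and $C$ large. Its density differs from $\varphi$ by at most $C\varepsilon\varphi$, so it belongs to $\mathcal P$ once the fixed constant $\varepsilon$ in Lemma \ref{build} is small enough. The estimates in Step (II) of the proof of Theorem \ref{th:hankel} give the claim.
\end{proof}

\end{document}
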